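# Excess Risk of ReLU Networks in Teacher-Student Settings and its Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer ReLU teacher of fixed width can be estimated from $n$ noisy samples with excess risk about $1/n$. Existing training guarantees of this order rely on a well-conditioned teacher. We determine what can be achieved efficiently without that assumption. For Gaussian inputs and width $m$, we give a polynomial-time estimator whose excess risk is $n^{-1}$ for $m\le2$, $n^{-3/4}$ for $m=3$, and $n^{-1/2}$ for every $m\ge4$, up to logarithms and a power of the dimension. No statistical query algorithm with polynomially many queries improves any of these exponents. For correlational queries the optimal exponent is $\min\{1,3/(2m-2)\}$. The rate $n^{-1/2}$ extends to every fixed ReLU architecture, of any depth and with biases. In particular, all such networks are properly learnable in time polynomial in the dimension and the inverse accuracy.

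## 1 Introduction

A statistical explanation of the advantage of neural networks over kernel methods should use an estimator that can be computed. Nonparametric theory shows that networks attain better rates than linear estimators on non-convex classes [14], but it usually assumes exact risk minimization. Analyses of tractable algorithms often give only the *slow rate* $n^{-1/2}$, although the squared loss permits the *fast rate* $n^{-1}$ in a parametric model.

Akiyama and Suzuki [1] addressed this discrepancy for two-layer ReLU teachers. They obtained an excess risk of order $(\log n)/n$ for noisy gradient descent followed by gradient descent. Their bound contains the factor $\sigma_{\min}^{-4}$, where $\sigma_{\min}$ bounds the singular values of the teacher's weight matrix from below, and their iteration bound is exponential in the dimension $d$. Other recovery results also assume that the teacher is non-degenerate [20, 21]. Such assumptions are statistically unnecessary, since exhaustive search attains $\widetilde O(d/n)$ for every teacher of fixed width. This leaves the question of whether an efficient estimator can do the same.

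Much less is known without non-degeneracy. Chen, Klivans and Meka [4] learn bias-free networks of any depth in time polynomial in $d$ but exponential in the inverse accuracy $1/\epsilon$. For two layers and fixed width $m$, Chen et al. [3] achieved polynomial time. Diakonikolas and Kane [10] improved the time and sample complexity to $(dm/\epsilon)^{O(m)}$, which corresponds to a rate $n^{-c/m}$. Fully polynomial algorithms are now available when all output weights are positive [8, 19]. To our knowledge, the optimal rate for signed teachers was unknown, and no algorithm polynomial in both $d$ and $1/\epsilon$ was known for general fixed networks with three or more layers.

In this paper we find the best exponent $\alpha$ in a risk bound $d^{C}n^{-\alpha}$, up to logarithms, at every fixed width.

| Estimators | $m\le2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|
| Unrestricted | $1$ | $1$ | $1$ | $1$ |
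| Efficient, statistical queries | $1$ | $3/4$ | $1/2$ | $1/2$ |
| Efficient, correlational queries | $1$ | $3/4$ | $1/2$ | $3/(2m-2)$ |

The contributions are the following.

- We prove lower bounds for the last two rows (Theorem 1). From four neurons on, the slow rate is unavoidable for efficient statistical query estimators. Their fast-rate bounds must therefore deteriorate polynomially as $\sigma_{\min}\to0$.
- We attain both rows in polynomial time, with a student of the same width as the teacher (Theorem 4). Excess risk $\epsilon$ requires only $d^{O(m)}\widetilde O(\epsilon^{-2})$ samples. The exponent of $1/\epsilon$ no longer grows with the width, and at this rate a factor $d^{\Omega(m)}$ is necessary for statistical queries.
- We obtain the rate $n^{-1/2}$ in polynomial time for every fixed architecture, with no assumption beyond bounded parameters (Theorem 5).

**Other related work: statistical-computational gaps.** A quadratic gap in $1/\epsilon$ is known for strongly biased halfspaces with classification noise [7]. Large label noise also opens gaps in single- and multi-index models [6]. Our hard teachers have no biases and a fixed noise level, and their difficulty comes from cancellation between nearby neurons. It was noted in [10] that three such neurons can be supported on an event of small probability.

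### 1.1 Notations

All $L^p$ norms refer to the standard Gaussian measure, and $\|F\|$ is the $L^2$ norm of a function $F$. For matrices, $\|\cdot\|$ is the operator norm. We write $\gamma$ for the standard normal density, $h_k$ and $h_\mu$ for the orthonormal Hermite polynomials in one and several variables, and $\mathbf{He}_k$ for the Hermite tensor. The projection onto Hermite degree $k$ is $P_k$, and the projection onto a subspace $V$ is $P_V$. The ball of radius $R$ in $\mathbb R^m$ is $\mathbb B_R$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the architecture and on any indicated subscripts. Standard facts (F1)–(F5) are collected in Appendix E.

## 2 Problem settings

We observe $n$ independent copies of
$$y=f^\circ(x)+\xi,\qquad x\sim N(0,I_d),$$
where $\xi$ is independent of $x$. The excess risk of $\hat f$ under the squared loss is $\|\hat f-f^\circ\|^2$.

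The lower bounds use $\xi\sim N(0,1)$. The upper bounds allow any centered noise with $\|\xi\|_{L^p}\le\sqrt p$ for all $p\ge2$, including $\xi=0$. This is the Gaussian counterpart of the model in [1], which has spherical inputs and bounded noise.

### 2.1 Model of true functions

Let $\sigma(t)=\max\{t,0\}$ and $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, with $m$ fixed and $d\ge2m$. The two-layer class is
$$\mathcal F_m=\Big\{x\mapsto\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle)\ :\ a_j\in\{\pm1\},\ \|W\|\le1\Big\}.$$
This is the class of [1] with the lower bound on the singular values removed.

We also consider any fixed fully connected ReLU architecture $\mathcal A$ whose first hidden layer has width $m$. The class $\mathcal F_{\mathcal A}$ consists of its networks with first-layer matrix $\|W\|\le1$ and all other weights and biases in $[-1,1]$.

In both classes $f(x)=g_\vartheta(W^\top x)$, where $\vartheta$ collects the remaining parameters. The function $g_\vartheta$ is $C$-Lipschitz, $|g_\vartheta(0)|\le C$, and $|g_\vartheta(t)-g_{\vartheta'}(t)|\le C\|\vartheta-\vartheta'\|(1+\|t\|)$.

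The exponents in the table are
$$\beta_m=\min\Big\{1,\frac3{2m-2}\Big\},\qquad \alpha_m=\max\Big\{\beta_m,\frac12\Big\},$$
with $\beta_1=1$.

## 3 Estimators

We first describe the estimators covered by the lower bounds, and then the estimator that attains them.

### 3.1 Statistical query estimators

A statistical query estimator accesses the data through the oracle $\mathrm{VSTAT}(n)$ [7, 12]. Given $\psi(x,y)\in[-1,1]$, the oracle returns $\mathbb E\psi$ with an arbitrary error of size at most
$$\max\big\{1/n,\sqrt{\operatorname{Var}(\psi)/n}\big\}.$$
This is the accuracy of a mean of $n$ samples.

A correlational estimator uses the oracle $\mathrm{CSQ}(n)$. Given $\phi$ with $\|\phi\|\le1$, it returns $\mathbb E[y\phi(x)]$ within $n^{-1/2}$. Gradients of the squared loss depend on the labels only through such correlations.

Estimators may be adaptive and randomized, and may output any function. Oracle lower bounds are evidence of computational hardness, but they do not cover every algorithm that sees the samples; see [2] for the case of stochastic gradient descent.

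### 3.2 Student networks obtained by a two-phase moment search

Let $D=8m+2$ for $\mathcal F_m$, and let $D$ be a sufficiently large constant for $\mathcal F_{\mathcal A}$. The algorithm estimates expectations within an accuracy $\tau\ge n^{-1/2}$. Put
$$\bar\tau=d^{D/2}\tau,\qquad \omega=\frac1{10m},\qquad T=\big\lceil m\log_2(2/\bar\tau^2)\big\rceil+1 .$$
We assume $\bar\tau\le1$, since otherwise any network in the class satisfies our bounds. The algorithm uses the label powers $y^l$ for $l\in\mathcal L$, where $\mathcal L=\{1,2\}$. The correlational version has $\mathcal L=\{1\}$.

For a subspace $V$ with $\dim V\le m$, write $x=s+z$ with $s\in V$ and $z\in V^\perp$. Fix any $Z_V\in\mathbb R^{d\times m}$ with orthonormal columns in $V^\perp$. A *surrogate* is a network in the class whose first-layer weights lie in $V\oplus\operatorname{span}Z_V$.

Surrogates have boundedly many parameters. A grid therefore gives a set $\mathcal G(V)$ of at most $C\tau^{-C}$ surrogates with this property: every surrogate $\tilde f$ has some $g\in\mathcal G(V)$ with $\|g^l-\tilde f^{\,l}\|\le\tau$ for $l=1,2$.

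For a surrogate $g$ and $1\le|\mu|\le D$, define
$$\Psi_{g,l,\mu}(s)=\mathbb E_{\zeta\sim N(0,I_m)}\big[g(s+Z_V\zeta)^l\,h_\mu(\zeta)\big].$$
The *tests* of $V$ are the constant $1$ and the functions $\Psi_{g,l,\mu}/\|\Psi_{g,l,\mu}\|$ with $g\in\mathcal G(V)$, $l\in\mathcal L$ and $\|\Psi_{g,l,\mu}\|\ge\tau$.

**Phase I: subspace search.** We grow a tree of pairs $(\widehat W,S)$. Here $\widehat W\in\mathbb R^{d\times m}$ is a guess for the first layer, and the positive definite matrix $S\in\mathbb R^{m\times m}$ is a guess for its error.

At a node, let $V$ be the column span of $\widehat W$. For every test $\phi$, every $l\in\mathcal L$ and $1\le k\le D$, estimate the entries of
$$M(\phi,l,k)=\mathbb E\big[y^l\phi(s)\,\mathbf{He}_k(z)\big]\tag{1}$$
in an orthonormal basis of $V^\perp$. Regard this tensor as a matrix whose rows correspond to its first index. Let $v\in V^\perp$ be a top left singular vector of the estimated matrix with the largest norm. Let the columns of $O$ be an orthonormal basis of $V\oplus\mathbb Rv$.

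The children of the node are the pairs
$$\big(\widehat W+O\Gamma S^{1/2},\ S^{1/2}\Sigma S^{1/2}\big).\tag{2}$$
Here $\Gamma$ ranges over an $\omega$-net of the operator-norm unit ball. The matrix $\Sigma$ ranges over those $\Sigma_0+\omega I$ with determinant at most $1/2$, where $\Sigma_0$ lies in an $\omega$-net of $\{0\preceq\Sigma_0\preceq2I\}$.

**Phase II: selection.** Let $\mathcal G$ be the union of the sets $\mathcal G(V)$ over the tree. For every $g,g'\in\mathcal G$ with $\|g-g'\|\ge\tau$, put $\phi=(g-g')/\|g-g'\|$ and obtain an estimate $a_\phi$ of $\mathbb E[y\phi(x)]$. The output is
$$\hat f\in\arg\min_{g\in\mathcal G}\ \max_\phi\big|\langle g,\phi\rangle-a_\phi\big|.\tag{3}$$

> **Algorithm 1: Two-Phase Moment Search**
> 1. Start with the root $(0,2I_m)$.
> 2. For $t=0,\dots,T-1$, estimate (1) and create the children (2) at every node of depth $t$.
> 3. Return (3).
>
> With samples, each depth and the final step use a separate batch.

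**Remark 1.** Finding new directions from moments conditioned on a known subspace is an established technique [4, 5, 9]. Refining a list by constant factors is used in [8], and (3) is a minimum-distance rule in the style of [18]. Two features are needed for sharp exponents. The tests adapt to the scale of the teacher, so no power of $\tau$ is lost. The ellipsoid-type update (2) keeps $\dim V\le m$ through logarithmically many rounds, so the tree has polynomial size.

## 4 Excess risk analysis and its comparison

### 4.1 Minimax lower bound for statistical query estimators

**Theorem 1.** *Fix $m\ge3$. Suppose that $n\ge d$, $n\ge d(\log n)^6$, and $\bar d:=d/\log(qn)\ge C$. In each case below, for every estimator making at most $q$ queries, there are a teacher $f^\circ\in\mathcal F_m$ and admissible oracle answers for which the stated bound holds with probability at least $1/2$.*

*(a) With $\mathrm{VSTAT}(n)$,*
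$$\|\hat f-f^\circ\|^2\gtrsim(\bar d/n)^{\alpha_m}.$$
*The teacher can be chosen with all $m$ singular values at least $cn^{-1/2}$.*

*(b) With $\mathrm{CSQ}(n)$,*
$$\|\hat f-f^\circ\|^2\gtrsim(\bar d/n)^{\beta_m}.$$

*(c) With $\mathrm{VSTAT}(n)$ and any odd $r$ with $3\le r\le m/2$,*
$$\|\hat f-f^\circ\|^2\gtrsim\min\big\{(\bar d/n)^{1/3},\ \bar d^{\,r/2}/n\big\}.$$

The proof is in Appendix A, which also gives the bound $c/n$ for $m\le2$. For estimators with polynomially many queries, the theorem has three consequences.

First, take $n=d^A$ with $A$ large. No bound $d^Cn^{-\alpha}$ can hold with $\alpha>\alpha_m$, or with $\alpha>\beta_m$ for correlational queries.

Second, for $m\ge4$, a bound $d^C\sigma_{\min}^{-a}/n$ valid for all $n$, $d$ and $\sigma_{\min}$ requires $a\ge1$.

Third, at $n\asymp d^{(3r-2)/4}$ the bound in (c) is $d^{(r+2)/8}n^{-1/2}$ up to logarithms. Hence for $m\ge6$ the rate $n^{-1/2}$ requires a prefactor of at least $d^{m/16}$.

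The hard teacher in (a) and (b) is a finite difference of $r$ neurons at angular spacing $\delta$. Its squared norm has order $\delta^3$, while its correlations with low-degree polynomials are $O(\delta^{r-1})$. The correlations of its square are $O(\delta^3)$, and additional neurons cannot cancel them all because the square is nonnegative. This explains why $\alpha_m$ stops decreasing at four neurons while $\beta_m$ does not.

### 4.2 Excess risk of the student network

Let $\Pi=P_1+\dots+P_D$. For a subspace $V$ and $s\in V$, write $f_s=f(s+\cdot)$, a function on $V^\perp$. Define
$$\mathcal R(f,V)=\mathbb E_s\operatorname{Var}(f_s),\qquad \eta_l(f,V)=\big(\mathbb E_s\|\Pi(f_s^{\,l})\|^2\big)^{1/2}.$$
Thus $\mathcal R$ is the error of the best predictor based on $V$, and $\eta_l$ is the low-degree signal that $y^l$ carries outside $V$. The main structural result bounds the former by the latter, uniformly over teachers.

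**Proposition 2.** *Let $\dim V\le m$.*

*(a) For $f\in\mathcal F_m$, we have $\mathcal R(f,V)\lesssim\eta_1(f,V)^{2\beta_m}$.*

*(b) For $f\in\mathcal F_m$ or $f\in\mathcal F_{\mathcal A}$, with the respective value of $D$, we have $\mathcal R(f,V)\lesssim\eta_1(f,V)+\eta_2(f,V)$.*

The proof is in Appendix B. The idea behind (b) is that a piecewise affine function can avoid low degrees only by concentrating near its kinks or far from the origin. In either case its square correlates with a polynomial of bounded degree.

**Convergence in phase I.** As long as a signal remains, some child of a node with a correct error bound also has a correct error bound, with at most half the determinant. This gives the following result, proved in Appendix C.

**Proposition 3.** *If all estimates have error at most $\tau$, then some node of the tree satisfies $\eta_l(f^\circ,V)\lesssim\bar\tau$ for all $l\in\mathcal L$.*

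**Selection in phase II and excess risk.** The two propositions yield the upper bounds, which are proved in Appendix D. Running time is counted in real arithmetic operations.

**Theorem 4.** *Let $f^\circ\in\mathcal F_m$ and $D=8m+2$. From $n$ samples, Algorithm 1 with $\tau=C(\log n)^{D+1}/\sqrt n$ runs in time $(dn)^C$ and returns $\hat f\in\mathcal F_m$ such that, with probability at least $1-1/n$,*
$$\|\hat f-f^\circ\|^2\lesssim\Big(\frac{d^D(\log n)^{2D+2}}n\Big)^{\alpha_m}.$$
*The same bound holds with polynomially many queries to $\mathrm{VSTAT}(n)$ in place of samples. With $\mathrm{CSQ}(n)$, the version with $\mathcal L=\{1\}$ and $\tau=C/\sqrt n$ runs in polynomial time and achieves $\|\hat f-f^\circ\|^2\lesssim(d^D/n)^{\beta_m}$.*

**Theorem 5.** *Fix any architecture $\mathcal A$ and let $f^\circ\in\mathcal F_{\mathcal A}$. From $n$ samples, or from $\mathrm{VSTAT}(n)$, Algorithm 1 with $\tau=C(\log n)^{D+1}/\sqrt n$ runs in time $(dn)^C$ and returns $\hat f\in\mathcal F_{\mathcal A}$ such that, with probability at least $1-1/n$,*
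$$\|\hat f-f^\circ\|^2\lesssim\frac{(d\log n)^C}{\sqrt n}.$$

If $m\ge4$ and every later hidden layer has at least two neurons, then $\mathcal F_4\subset\mathcal F_{\mathcal A}$, because the later layers can transmit $\sigma(f)$ and $\sigma(-f)$. For all these architectures, the exponent $1/2$ is therefore optimal among efficient statistical query estimators.

**Remark 2.** The advantage over kernel methods survives the loss of the fast rate, by a known dimension argument [13, 15]. Given the inputs, a linear estimator takes values in a fixed space of dimension at most $n$. For independent uniform unit vectors $w,w'$, the expected squared projection of $h_k(\langle w,\cdot\rangle)$ onto any such space is at most
$$\big(n\,\mathbb E\langle w,w'\rangle^{2k}\big)^{1/2}\le C_k(n/d^k)^{1/2}.$$
The ReLU has a nonzero Hermite coefficient at every even degree. Thus, when $n=d^A$ and $d\to\infty$, the minimax risk of linear estimators stays bounded away from zero. For large $A$, the bound of Theorem 4 tends to zero polynomially.

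## 5 Conclusion

We determined the exponent of the excess risk attainable by efficient statistical query and correlational estimators for two-layer ReLU teachers of every fixed width. The statistical query exponent equals $1/2$ from four neurons on, and further width, depth and biases do not lower it.

The constants and the degree of the running time depend on the architecture, and the estimator is not gradient descent. It remains open whether gradient-based training attains these exponents, and what the exact power of $d$ is.

## A Proof of Theorem 1

### A.1 A general criterion

We use the pairwise correlation method of [12, 16]. Let $\mathbb Q$ be the standard Gaussian law on pairs $(x,y)$. Under the teacher $f$, the data have $\mathbb Q$-density
$$\Lambda_f=e^{yf-f^2/2}=\sum_{l\ge0}\frac{f^l\,h_l(y)}{\sqrt{l!}}.\tag{4}$$

Suppose that $|f(x)|\le C\delta\|Px\|$ for a projection $P$ of rank at most $m+3$, where $\delta\le c/\log n$ and $c$ is small. Then
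$$\|\Lambda_f-1\|^2=\mathbb Ee^{f^2}-1\le1,\qquad \mathbb Q(\Lambda_f<1/2)\le Ce^{-c'/\delta}\le1/n.$$
For every query $\psi$ it follows that
$$\operatorname{Var}_{\mathbb Q}\psi\le\mathbb E_{\mathbb Q}(\psi-\mathbb E_f\psi)^2\le2\operatorname{Var}_f\psi+4/n.$$
Hence $\mathrm{VSTAT}(n)$ is permitted an error of
$$\tfrac25\sqrt{\operatorname{Var}_{\mathbb Q}(\psi)/n}.\tag{5}$$

For $m\le2$, the answers $\mathbb E_{\mathbb Q}\psi$ are admissible for both $f=0$ and $f=cn^{-1/2}\sigma(x_1)$. The correlational answer $0$ is also admissible for both. This gives the lower bound $c/n$.

Now write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$ and put $N=1000qn$. By concentration on the sphere and a union bound, there are matrices $U_1,\dots,U_N\in\mathbb R^{(d-1)\times2}$ with orthonormal columns such that
$$\|U_i^\top U_j\|\le\rho:=C\bar d^{-1/2}\le1/2\qquad(i\ne j).$$
Given $g$ on $\mathbb R\times\mathbb R^2$, define
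$$f_i(x)=g(s,U_i^\top z),\qquad \Theta_l=\sum_{k\ge1}\rho^k\,\mathbb E_s\big\|P_k[g(s,\cdot)^l]\big\|^2,\qquad \mathcal R_g=\mathbb E_s\operatorname{Var}g(s,\cdot).$$

**Lemma 6.** *Suppose $|g(s,\zeta)|\le C\delta\|(s,\zeta)\|$. If $\delta\le c/\log n$ and $\sum_{l\ge1}\Theta_l/l!\le1/(100n)$, then every estimator making $q$ queries to $\mathrm{VSTAT}(n)$ has risk at least $\mathcal R_g/4$ with probability at least $1/2$, for some $f_i$ and admissible answers. The same holds for $\mathrm{CSQ}(n)$ if $\delta\le c$ and $\Theta_1\le1/(100n)$.*

*Proof.* The function $\bar\Lambda=\mathbb E_z\Lambda_{f_i}$ does not depend on $i$. The differences $\Delta_i=\Lambda_{f_i}-\bar\Lambda$ have mean zero and norm at most $1$. By (4) and (F3),
$$|\langle\Delta_i,\Delta_j\rangle|\le\sum_{l\ge1}\frac{\Theta_l}{l!}\le\frac1{100n}\qquad(i\ne j).$$

Call $\langle\psi,\bar\Lambda\rangle$ the default answer to $\psi$. Its error under $f_i$ is $|\langle\psi-\mathbb E_{\mathbb Q}\psi,\Delta_i\rangle|$. Suppose this exceeds half of (5) for $K$ indices. Applying Cauchy–Schwarz to the corresponding signed sum of the $\Delta_i$ gives
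$$\frac{K^2}{25n}\le K+\frac{K^2}{100n},$$
so $K\le34n$.

Let the oracle give the default answer whenever it is admissible. Fix the estimator's random seed. For all but $34qn$ indices $i$, it receives only default answers and hence returns the same function. By (F3),
$$\|f_i-f_j\|^2\ge2(1-\rho)\mathcal R_g\ge\mathcal R_g,$$
so that function has risk below $\mathcal R_g/4$ for at most one index. Averaging over $i$ and the seed proves the claim.

For correlational queries, use $\Delta_i=f_i-\mathbb E_zf_i$ and the default answer $\langle\phi,\mathbb E_zf_i\rangle$. ∎

### A.2 Proof of (a) and (b)

For $3\le r\le m$ and small $\delta$, take
$$g(\zeta)=2^{-r}\sum_{j=0}^{r-1}(-1)^j\binom{r-1}j\sigma(\zeta_1+j\delta\zeta_2),$$
which does not depend on $s$. After adding zero neurons, each $f_i$ belongs to $\mathcal F_m$ and has $\|W\|\le3/4$.

A finite difference of order at least two annihilates linear functions. Hence $g$ is even, and
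$$g(\zeta)=\delta|\zeta_2|\,b\big(\zeta_1/(\delta\zeta_2)\big)$$
for a fixed nonzero continuous function $b$ with compact support. It follows that $\mathbb Eg^2\asymp\delta^3$ and $|\mathbb Eg|\lesssim\delta^2$, so $\mathcal R_g\asymp\delta^3$. Evenness gives $P_1(g^l)=0$ for every $l$.

To bound $\Theta_1$, put $\chi_a(t)=\mathbb E[\sigma(\zeta_1+t)h_a(\zeta_1)]$. Then $\chi_a''(t)=(h_a\gamma)(-t)$, so (F2) gives $|\chi_a^{(r-1)}|\lesssim(a+1)^{r/2}$. For fixed $\zeta_2$, the integral $\mathbb E_{\zeta_1}[g\,h_a(\zeta_1)]$ is a multiple of the $(r-1)$-th difference of $\chi_a$ with step $\delta\zeta_2$. Each of the $k+1$ Hermite coefficients of degree $k$ is therefore at most $C(k+1)^{r/2}\delta^{r-1}$ in absolute value. Thus
$$\Theta_1\lesssim\rho^2\delta^{2r-2}.$$

For $l\ge2$, (F2) bounds every Hermite coefficient of $g^l$ by
$$C\,\mathbb E\big[|g|^le^{\|\zeta\|^2/4}\big]\le(C\delta)^{l+1}\int|t|^{l+1}e^{-t^2/4}\,dt\le(C'\delta)^{l+1}\sqrt{l!}.$$
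Hence $\sum_{l\ge2}\Theta_l/l!\lesssim\rho^2\delta^6$.

Choose $\delta=c(\bar d/n)^{1/(2r-2)}$, with $r=\min\{m,4\}$ in (a) and $r=m$ in (b). In (a), the assumption $n\ge d(\log n)^6$ ensures $\delta\le c/\log n$. Lemma 6 gives both bounds.

For the singular values in (a), replace the matrix $W$ of $f_i$ by $W+\varsigma Z$. Here $\varsigma=c''n^{-1/2}$, and $Z$ has orthonormal columns orthogonal to the range of $W$. The resulting network $f_i'\in\mathcal F_m$ has singular values at least $\varsigma$, and $|f_i'-f_i|\le C\varsigma\|Z^\top x\|$. For small $c''$ we have $\varsigma\le\delta$, so (5) applies to $f_i'$. Moreover,
$$\|\Lambda_{f_i'}-\Lambda_{f_i}\|^2=\sum_{l\ge1}\frac{\|(f_i')^l-f_i^l\|^2}{l!}\le C\varsigma^2\le\frac1{25n}.$$
Lemma 6 used only half of (5), so the default answers remain admissible for the same indices. The pairwise distances change by at most $C\varsigma$, which is a small fraction of $\delta^{3/2}$. The bound therefore holds for the $f_i'$. ∎

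### A.3 Proof of (c)

We use a planar rotational symmetry, as in [11]. Let $u_j=(\cos\frac{2\pi j}r,\sin\frac{2\pi j}r)$, and define
$$g(s,\zeta)=\frac1{4r}\sum_{j=1}^r\big[\sigma(\langle u_j,\zeta\rangle+\delta s)-\sigma(\langle u_j,\zeta\rangle-\delta s)\big],$$
$$g_0(s,\zeta)=\frac{\delta s}{4r}\Big(r+\sum_{j=1}^r\operatorname{sign}\langle u_j,\zeta\rangle\Big).$$
Both functions are bounded by $\delta|s|$, and they agree unless $\min_j|\langle u_j,\zeta\rangle|\le\delta|s|$. The function $g-\delta s/4$ is odd in $\zeta$. Since a sum of an odd number of signs is nonzero, $\mathcal R_g\gtrsim\delta^2$.

Both functions are also invariant under rotation of $\zeta$ by $2\pi/r$. An invariant polynomial of degree less than $r$ is radial. For $1\le k<r$ this has three consequences:

- $P_1(g^l)=0$.
- $P_kg=0$, since it is both odd and radial.
- $P_k(g_0^l)=0$, since $g_0$ depends on $\zeta$ only through its angle, which is independent of its radius.

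By (F2), $\|P_k(g^l-g_0^l)\|\le(C\delta|s|)^{l+1}$ for $k<r$. The degrees $k\ge r$ contribute at most $\rho^r\,\mathbb Eg^{2l}$ to $\Theta_l$. Hence
$$\sum_{l\ge1}\Theta_l/l!\lesssim\rho^2\delta^6+\rho^r\delta^2.$$
Apply Lemma 6 with $\delta^2=c\min\{(\bar d/n)^{1/3},\bar d^{\,r/2}/n\}$. ∎

## B Proof of Proposition 2

Choose $Z\in\mathbb R^{d\times m}$ with orthonormal columns in $V^\perp$ whose span contains the range of $P_{V^\perp}W$. Then $f_s(z)$ depends only on $\zeta=Z^\top z$, and we regard $f_s$ as a function on $\mathbb R^m$.

For $f\in\mathcal F_m$, this function has the form
$$F(\zeta)=A_0(\zeta)+\sum_{j=1}^mc_j|\ell_j(\zeta)|,\qquad \ell_j(\zeta)=\langle u_j,\zeta\rangle+b_j,\tag{6}$$
where $A_0$ is affine, $\|u_j\|=1$ and $|c_j|\le1$. All estimates below are uniform in the biases $b_j\in\mathbb R$.

### B.1 Moments of the neurons

In this subsection $F$ has the form (6), $D=8m+2$ and $\eta=\|\Pi F\|$. Interpolation is used to compare atomic measures through their moments, as in the theory of mixtures [17]. A related extrapolation of moments appears in [10].

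**Lemma 7.** *For every $R\ge1$ there is $J\subset\{1,\dots,m\}$ such that $|b_j|\le R+m$ on $J$, $|b_j|>R$ off $J$, and*
$$\Big|\sum_{j\in J}c_j\,p(u_j,b_j)\Big|\le C_R\,\eta\,\|p\|$$
*for every even polynomial $p$ on $\mathbb R^{m+1}$ of degree at most $4m$.*

*Proof.* Choose $R'\in\{R,R+1,\dots,R+m\}$ such that no $|b_j|$ lies in $(R',R'+1)$. Let $J=\{j:|b_j|\le R'\}$, which we may assume is nonempty.

It suffices to treat a monomial $u^\mu b^l$, where $i=|\mu|$ has the parity of $l$ and $i+l\le4m$. For a univariate polynomial $h$, define
$$L(h)=\sum_{j=1}^mc_j\,u_j^\mu\,\gamma(b_j)\,h(b_j).$$

*Step 1: high-degree Hermite polynomials.* We have
$$\mathbb E\nabla^{k+2}F=2\sum_jc_j\gamma^{(k)}(b_j)\,u_j^{\otimes(k+2)}.$$
By (F1), this tensor has norm at most $C\eta$ for $k\le8m$. Since $\|u_j\|=1$, contracting pairs of indices gives
$$|L(h_k)|\lesssim\eta\qquad\text{for } i\le k\le8m,\ \ k\equiv i \pmod 2.$$

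*Step 2: all polynomials of the right parity.* Let $h$ have the parity of $i$ and degree at most $6m$. Put
$$w(b)=\prod_{j=1}^m\frac{b^2-b_j^2}{1+b_j^2}.$$
By (F4), $\mathbb E[p^2w^2]\asymp\|p\|^2$ for polynomials $p$ of degree less than $i$. There is therefore a unique such $p$ for which $h-pw^2$ is orthogonal to all polynomials of degree less than $i$, and $\|p\|\lesssim\|h\|$. If $i=0$, take $p=0$.

By uniqueness, $p$ has the parity of $h$. Thus $h-pw^2$ is a combination of the $h_k$ covered by Step 1. Since $w(b_j)=0$,
$$|L(h)|=|L(h-pw^2)|\lesssim\eta\|h\|.$$

*Step 3: removing the Gaussian weight.* Let $\chi(t)=\prod_{j\notin J}(1-t/b_j^2)$. Its coefficients are bounded, and $\chi\ge c_R$ on $[0,R'^2]$. By (F5), there is a polynomial $p_0$ of degree less than $|J|$, with coefficients at most $C_R$, that agrees with $\sqrt{2\pi}\,e^{t/2}/\chi(t)$ at $t=b_j^2$ for $j\in J$.

Take $h(b)=b^lp_0(b^2)\chi(b^2)$, which has degree at most $6m$. Then $\gamma(b_j)h(b_j)$ equals $b_j^l$ on $J$ and vanishes off $J$. Step 2 completes the proof. ∎

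**Lemma 8.** *With $R$ and $J$ as above, let $G=\sum_{j\in J}c_j|\ell_j|$. Then $F-G$ is affine on $\mathbb B_R$. For $0<\delta\le1$:*

*(i) $|G(\zeta)|\le C_R\,\eta\,\delta^{-m}$ whenever $\zeta\in\mathbb B_R$ and $\min_j|\ell_j(\zeta)|\ge\delta$;*

*(ii) $\|G\,1_{\mathbb B_R}\|\le C_R\big(\delta^{3/2}+\eta+\eta\,\delta^{5/2-m}\big)$.*

*Proof.* For $j\notin J$, the function $\ell_j$ has constant sign on $\mathbb B_R$. This proves the first claim.

A random choice gives a unit vector $e$ such that $\theta_j=\langle u_j,e\rangle$ satisfies $|\theta_j|\ge c$ for all $j$. Put $t_j=\ell_j/\theta_j$ and $\nu_j=c_j|\theta_j|$, so that $G=\sum_{j\in J}\nu_j|t_j|$. For $0\le r<m$,
$$\nu_jt_j^r=c_j\,(\theta_j^2)^{1/2-r}(\theta_j\ell_j)^r.$$

By (F5), we may replace $t\mapsto t^{1/2-r}$ at the points $\theta_j^2\in[c^2,1]$ by a polynomial of degree less than $m$ with bounded coefficients. For fixed $\zeta\in\mathbb B_R$, the right side then becomes $c_j$ times an even polynomial in $(u_j,b_j)$ of degree at most $4m$. Lemma 7 gives
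$$\Big|\sum_{j\in J}\nu_jt_j(\zeta)^r\Big|\le C_R\eta.$$
The points $t_j(\zeta)$, $j\in J$, lie in a bounded interval $I_R$. A second use of (F5) shows that every smooth Hilbert-space-valued function $\Phi$ satisfies
$$\Big\|\sum_{j\in J}\nu_j\Phi(t_j(\zeta))\Big\|\le C_R\,\eta\,\max_{r<m}\sup_{I_R}\|\Phi^{(r)}\|.\tag{7}$$

Fix a smooth function $\varrho$ with $\varrho(t)=|t|$ for $|t|\ge1$, and let $\varrho_\delta(t)=\delta\varrho(t/\delta)$. Since $|t_j|\ge|\ell_j|$, claim (i) follows from (7) with $\Phi=\varrho_\delta$.

For (ii), take $\zeta\in\mathbb B_R$ orthogonal to $e$, and note that $t_j(\zeta+te)=t_j(\zeta)+t$. Apply (7) to $\Phi(a)=\varrho_\delta(a+\cdot)\in L^2([-R,R],dt)$. On $I_R$,
$$\|\Phi^{(r)}\|\le C_R(1+\delta^{3/2-r}),$$
and $\Phi(a)$ is within $C\delta^{3/2}$ of $|a+\cdot|$. This gives the bound in (ii) on each segment parallel to $e$. Squaring and integrating over $\zeta$ proves the claim. ∎

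### B.2 Proof of (a)

Apply Lemma 8 with $R=1$ to $F=f_s$, and call the resulting function $G_s$. Since $f_s$ is $C$-Lipschitz, $\eta=\|\Pi f_s\|\le C$. In (ii), let $\delta\to0$ if $m\le2$, and take $\delta=\min\{1,\eta^{1/(m-1)}\}$ otherwise. We obtain
$$\|G_s1_{\mathbb B_1}\|\lesssim\|\Pi f_s\|^{\beta_m}.\tag{8}$$

Homogeneity turns this local bound into a global one. For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_4$, define
$$\mathcal DF(\zeta_1,\zeta_2)=\sqrt2\,F\Big(\frac{\zeta_1+\zeta_2}{\sqrt2}\Big)-F(\zeta_1)-F(\zeta_2),$$
$$\Xi=\mathcal Df_s(\zeta_1,\zeta_2)-\mathcal Df_s(\zeta_3,\zeta_4).$$
By (F3),
$$\operatorname{Var}(\mathcal DF)=4\sum_{k\ge1}\big(1-2^{(1-k)/2}\big)\|P_kF\|^2\ge\sum_{k\ge2}\|P_kF\|^2.$$
Consequently $\mathcal R(f,V)\le\eta_1^2+\mathbb E\,\Xi^2$.

The function $\Xi$ is positively homogeneous of degree one in $X=(s,\zeta_1,\dots,\zeta_4)$, a standard Gaussian vector of dimension at most $5m$. Its radius and direction are independent, so
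$$\mathbb E\,\Xi^2\lesssim\mathbb E\big[\Xi^2\,1\{\|X\|\le1\}\big].$$
On this event, all six arguments of $f_s$ lie in $\mathbb B_1$. Affine functions cancel in $\Xi$, so we may replace $f_s$ by $G_s1_{\mathbb B_1}$. Each argument is standard Gaussian. By (8) and Jensen's inequality,
$$\mathbb E\,\Xi^2\lesssim\mathbb E_s\|\Pi f_s\|^{2\beta_m}\le\eta_1^{2\beta_m}.$$
Since $\eta_1\le C$, this proves (a). ∎

### B.3 Proof of (b)

**Lemma 9.** *Let $F:\mathbb R^m\to\mathbb R$ be continuous, affine on each cell of an arrangement of at most $H$ hyperplanes, and centered. If $D\ge D_0(m,H)$, then*
$$\|F\|^2\le C_{m,H}\big(\|\Pi F\|^2+\|\Pi(F^2)\|\big).$$
*If $F$ has the form (6), then $D=8m+2$ suffices.*

*Proof.* In this proof, constants do not depend on $D$. Write the hyperplanes as $\ell_j=\langle u_j,\cdot\rangle+b_j=0$ with $\|u_j\|=1$, and put
$$Q=\prod_j\frac{\ell_j}{\sqrt{1+b_j^2}},\qquad r(\zeta)=\min\big\{1,\min_j|\ell_j(\zeta)|\big\}.$$
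By (F4), $\|Q\|\asymp1$. For a sufficiently large constant $R_0$, the polynomial
$$p=Q^2\,(1-\|\zeta\|^2/R_0^2)$$
satisfies $\mathbb Ep\ge c$ and $\|p\|\le C$. Its positive part $p_+$ is supported in $\mathbb B_{R_0}$, is $C$-Lipschitz, and satisfies $p_+\le Cr^2$.

If $D\ge2H+2$, then $\mathbb E[F^2p]=\|F\|^2\,\mathbb Ep+\langle\Pi(F^2),p\rangle$. Therefore
$$\|F\|^2\le C\,\mathbb E[F^2p_+]+C\|\Pi(F^2)\|.\tag{9}$$
It remains to bound $\mathbb E[F^2p_+]$ by a multiple of $\|\Pi F\|^2$ plus an arbitrarily small multiple of $\|F\|^2$.

*General case.* The function $F$ is affine on the ball of radius $r(\zeta)/2$ around $\zeta$. Hence, off the hyperplanes,
$$r(\zeta)^2\|\nabla F(\zeta)\|^2\le C\,r(\zeta)^{-m}\int_{\|\zeta'-\zeta\|\le r(\zeta)/2}F(\zeta')^2\,d\zeta'.$$
Since $r$ is $1$-Lipschitz, the pairs in this integral satisfy $r(\zeta)\ge\frac23r(\zeta')$ and $\|\zeta-\zeta'\|\le r(\zeta')$. Fubini's theorem gives
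$$\int_{\mathbb B_{R_0}}r^2\|\nabla F\|^2\,d\zeta\le C\int_{\mathbb B_{R_0+1}}F^2\,d\zeta\le C\|F\|^2.$$

Thus $\|Fp_+\|+\|\nabla(Fp_+)\|\le C\|F\|$. Splitting the Hermite expansion at degree $D$ and using (F1),
$$\mathbb E[F^2p_+]=\langle F,Fp_+\rangle\le C\|\Pi F\|\,\|F\|+CD^{-1/2}\|F\|^2.$$
For large $D$, Young's inequality and (9) finish the proof.

*Two-layer case.* Let $\eta=\|\Pi F\|$ with $D=8m+2$. For $R\ge R_0$ and $0<\delta\le1$, put
$$\Omega=\mathbb B_R\cap\{r\ge\delta\},\qquad \kappa=\mathbb P(\Omega^c)\le m/R^2+m\delta.$$
Lemma 8(i) gives an affine function $A$ with $|F-A|\le C_{R,\delta}\,\eta$ on $\Omega$.

Since $F$ is centered, $\langle A,F\rangle\le\eta\|A\|$. By Hölder's inequality and (F1), $\|A1_{\Omega^c}\|\le2\kappa^{1/4}\|A\|$. Therefore
$$\begin{aligned}\|A\|^2&=\langle A,F\rangle+\langle A,(A-F)1_\Omega\rangle+\langle A1_{\Omega^c},A-F\rangle\\&\le\|A\|\big(C_{R,\delta}\,\eta+2\kappa^{1/4}(\|A\|+\|F\|)\big).\end{aligned}$$
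If $\kappa^{1/4}\le1/4$, this yields $\|A\|\le C_{R,\delta}\,\eta+4\kappa^{1/4}\|F\|$.

We have $p_+\le C$ everywhere and $p_+\le C\delta^2$ on $\Omega^c$. Hence
$$\mathbb E[F^2p_+]\le C_{R,\delta}\,\eta^2+C(\kappa^{1/2}+\delta^2)\|F\|^2,$$
where the last constant does not depend on $R$ or $\delta$. Choose $R$ large and $\delta$ small, and apply (9). ∎

To apply the lemma, note that $f_s$ is a ReLU network on $\mathbb R^m$ with a fixed number $N_0$ of neurons. For each neuron and each activation pattern, the pre-activation is an affine function. The nonconstant ones define at most $N_02^{N_0}$ hyperplanes. By induction over the layers, $f_s$ is affine on every cell of their arrangement.

Take $F=f_s-\bar f(s)$, where $\bar f(s)=\mathbb Ef_s$. Then $\Pi F=\Pi f_s$ and
$$\Pi(F^2)=\Pi(f_s^2)-2\bar f(s)\,\Pi f_s.$$
Averaging Lemma 9 over $s$ and applying Cauchy–Schwarz gives
$$\mathcal R(f,V)\lesssim\eta_1^2+\eta_2+\|f\|\eta_1.$$
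Since $\eta_1\le\|f\|\le C$, this proves (b). ∎

## C Proof of Proposition 3

Let $W^\circ$ be the teacher's first layer. Fix a node with subspace $V$, put $B=P_{V^\perp}W^\circ$, and choose $Z$ as in Appendix B.

Let $\tilde f$ be the teacher with its first layer replaced by $P_VW^\circ+Z_VZ^\top W^\circ$. This matrix has the same Gram matrix as $W^\circ$, so $\tilde f$ is a surrogate. It satisfies
$$\tilde f(s+Z_V\zeta)=f^\circ(s+Z\zeta).\tag{10}$$

**Lemma 10.** *There is a constant $C_1$ such that, if $\eta_l(f^\circ,V)\ge C_1\bar\tau$ for some $l\in\mathcal L$, then the vector $v$ chosen at the node satisfies*
$$\|v-Bu\|^2+\bar\tau^2\|u\|^2\le\omega^2\qquad\text{for some }u\in\mathbb R^m.$$

*Proof.* The difference $\mathbb E[y^l\mid x]-f^\circ(x)^l$ is constant, and $k\ge1$ in (1). We may thus replace $y^l$ by $(f^\circ)^l$ there. Every estimated matrix is within $\bar\tau$ of (1) in operator norm. Let $\lambda$ be the largest norm of an estimated matrix.

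By (10),
$$\eta_l^2=\sum_{1\le|\mu|\le D}\|\Psi_{\tilde f,l,\mu}\|^2,$$
so $\|\Psi_{\tilde f,l,\mu}\|\ge c\eta_l$ for some $\mu$. If $g\in\mathcal G(V)$ approximates $\tilde f$, then $\|\Psi_{g,l,\mu}-\Psi_{\tilde f,l,\mu}\|\le\tau$. For large $C_1$, the normalization $\phi$ of $\Psi_{g,l,\mu}$ is a test, and
$$\mathbb E\big[y^l\phi(s)h_\mu(Z^\top z)\big]=\langle\phi,\Psi_{\tilde f,l,\mu}\rangle\ge c\eta_l-2\tau.$$
The left side is $1/\sqrt{\mu!}$ times the pairing of $M(\phi,l,|\mu|)$ with a tensor product of unit vectors. Hence $\lambda\ge c\eta_l-3\bar\tau$.

Now let $\widehat M$ be the maximizing matrix, an estimate of $M=M(\phi',l',k)$. Write $\widehat Mb=\lambda v$ with $\|b\|=1$. By (F1),
$$Mb=\mathbb E\big[\phi'(s)\,\langle\mathbf{He}_{k-1}(z),b\rangle\,\nabla_z(f^\circ)^{l'}\big].$$
We have $|f^\circ(s+z)-f^\circ(s+z')|\le C\|B^\top(z-z')\|$. Thus $\nabla_zf^\circ=Ba(x)$ almost everywhere, with $\|a(x)\|\le C$.

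Hölder's inequality with exponents $2,4,4$ and (F1) give $Mb=Bu'$ with $\|u'\|\le C$. For $u=u'/\lambda$ we obtain
$$\|v-Bu\|\le\bar\tau/\lambda,\qquad \|u\|\le C/\lambda.$$
The claim follows when $C_1$ is large. ∎

Call a node *valid* if its error $E=W^\circ-\widehat W$ satisfies $E^\top E+\bar\tau^2I\preceq S$.

**Lemma 11.** *A valid node of depth less than $T$ that satisfies the conclusion of Lemma 10 has a valid child.*

*Proof.* Validity gives $\|O^\top ES^{-1/2}\|\le1$. Choose $\Gamma$ in the net within $\omega$ of this matrix.

Put $E'=(I-OO^\top)E$. The new error $E_+=E-O\Gamma S^{1/2}$ satisfies
$$E_+^\top E_+\preceq E'^\top E'+\omega^2S.$$
Hence
$$\Sigma_*:=S^{-1/2}(E_+^\top E_++\bar\tau^2I)S^{-1/2}\preceq(1+\omega^2)I.$$

Since the columns of $\widehat W$ lie in $V$, we have $B=P_{V^\perp}E$. For the vector $u$ of Lemma 10, it follows that $E'u=(I-OO^\top)(Bu-v)$. Therefore
$$\|E'u\|^2+\bar\tau^2\|u\|^2\le\omega^2,\qquad u^\top Su\ge\|Bu\|^2\ge(1-\omega)^2.$$
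The Rayleigh quotient of $\Sigma_*$ at $S^{1/2}u$ is thus at most $\omega^2/(1-\omega)^2+\omega^2\le\omega$.

Choose $\Sigma_0$ in the net within $\omega$ of $\Sigma_*$, and let $\Sigma=\Sigma_0+\omega I$. Then $\Sigma_*\preceq\Sigma\preceq\Sigma_*+2\omega I$, and
$$\det\Sigma\le3\omega(1+3\omega)^{m-1}\le0.3\,e^{0.3}<1/2.$$
So $(\Gamma,\Sigma)$ defines a child, and $\Sigma_*\preceq\Sigma$ says that this child is valid. ∎

*Proof of Proposition 3.* The root is valid. A valid node of depth $t$ satisfies
$$\bar\tau^{2m}\le\det S\le2^{m-t},$$
so $t<T$. A deepest valid node has no valid child. By Lemmas 10 and 11, it has $\eta_l(f^\circ,V)<C_1\bar\tau$ for every $l\in\mathcal L$. ∎

## D Proof of Theorems 4 and 5

**Risk when the estimates are accurate.** Take $V$ from Proposition 3. By (10), $\tilde f$ and $f^\circ$ have the same conditional mean and variance given $s$. Hence $\|\tilde f-f^\circ\|\le2\mathcal R(f^\circ,V)^{1/2}$, and some $g^*\in\mathcal G$ satisfies
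$$\|g^*-f^\circ\|\le e_0:=2\mathcal R(f^\circ,V)^{1/2}+\tau.$$

The objective in (3) is at most $e_0+\tau$ at $g^*$, and hence also at $\hat f$. If $\|\hat f-g^*\|\ge\tau$, the function $\phi$ associated with this pair gives $\|\hat f-g^*\|\le2(e_0+\tau)$. In either case,
$$\|\hat f-f^\circ\|\le3e_0+2\tau.$$

By Propositions 2 and 3, the risk is at most $C\bar\tau^{2\beta_m}$ on $\mathcal F_m$. If $\mathcal L=\{1,2\}$, it is also at most $C\bar\tau$ on both classes. Substituting $\bar\tau=d^{D/2}\tau$ gives the stated bounds.

**Accuracy of the estimates.** For $\mathcal L=\{1\}$, every query is the correlation of $y$ with a function of norm at most $C$. Thus $\mathrm{CSQ}(n)$ provides accuracy $\tau=C/\sqrt n$.

In general, each required expectation has the form $\mathbb E[\phi\chi]$, where $\|\phi\|=1$ and $\chi$ is either $y$ or $y^l$ times an entry of $\mathbf{He}_k(z)$. We divide only by norms that are at least $\tau$. By (F1) and the growth bounds in Section 2.1,
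$$\|\tau\phi\|_{L^p}+\|\chi\|_{L^p}\le Cp^D\qquad(p\ge2).$$

For $K=C(\log n)^D$, Markov's inequality shows that $|\tau\phi|\le K$ and $|\chi|\le K$ outside an event of probability at most $n^{-4}$. Let $\psi$ equal $\phi\chi$ where both bounds hold, and zero elsewhere. Then
$$|\mathbb E\psi-\mathbb E[\phi\chi]|\le C/n,\qquad|\psi|\le K^2/\tau,\qquad\operatorname{Var}\psi\le K^2,$$
where the first bound is Hölder's inequality.

For $n'\le n$, querying $\mathrm{VSTAT}(n')$ with $\tau\psi/K^2$ estimates $\mathbb E\psi$ within
$$\max\Big\{\frac{K^2}{\tau n'},\frac K{\sqrt{n'}}\Big\}.$$
The total error is at most $\tau$ whenever $\tau\ge2K/\sqrt{n'}$.

With samples, we use $T+1\lesssim\log n$ batches of equal size. Each batch answers at most $n^C$ queries, which are determined by the earlier batches. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all empirical means are admissible answers of $\mathrm{VSTAT}(n')$ for $n'=cn/(\log n)^2$. Hence $\tau=C(\log n)^{D+1}/\sqrt n$ suffices.

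**Running time.** Each node has boundedly many children and $T\lesssim\log n$, so the tree has at most $n^C$ nodes. Each node has at most $n^C$ surrogates and tests. Each matrix has at most $d^D\le n$ entries.

The Gaussian integrals in the algorithm involve at most $4m$ variables. Their integrands are locally Lipschitz, with polynomially growing values and Lipschitz constants. Truncated Riemann sums therefore evaluate them to any fixed inverse-polynomial accuracy in polynomial time. The proofs tolerate $L^2$ errors of order $\tau$ in the functions $\Psi$, and errors of order $\tau$ in the normalized inner products. Numerical integration thus changes only the constants. ∎

Finally, Phase II can be run on a $\tau$-net of the entire class. The logarithm of its size is $O(d\log n)$, so the same argument applies with $n'=cn/(d\log n)$. This gives risk $\widetilde O(d/n)$ in time exponential in $d$, which is the first row of the table in Section 1.

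## E Auxiliary facts

**(F1) Hermite expansions.** For a locally Lipschitz $F$ such that $F$ and $\nabla F$ grow polynomially,
$$\mathbb E[F\,\mathbf{He}_k]=\mathbb E[\nabla F\otimes\mathbf{He}_{k-1}]=\mathbb E\nabla^kF,$$
with derivatives in the distributional sense. This tensor has Euclidean norm $\sqrt{k!}\,\|P_kF\|$, and $\sum_kk\|P_kF\|^2=\|\nabla F\|^2$. A polynomial $p$ of degree $k$ satisfies $\|p\|_{L^r}\le(r-1)^{k/2}\|p\|$ for $r\ge2$.

**(F2) Cramér's inequality.** For all $k$ and $t$, $|h_k(t)|\le1.09\,e^{t^2/4}$. Also, $(h_k\gamma)'=-\sqrt{k+1}\,h_{k+1}\gamma$.

**(F3) Correlated Gaussians.** Let $\zeta,\zeta'$ be standard and jointly Gaussian, with cross-covariance of norm at most $\rho$. Then
$$|\operatorname{Cov}(F(\zeta),F(\zeta'))|\le\sum_{k\ge1}\rho^k\|P_kF\|^2.$$
The covariance equals the right side when the cross-covariance is $\rho I$.

**(F4) Products of polynomials.** For polynomials of bounded degree in boundedly many variables, all norms are equivalent and $\|p_1p_2\|\asymp\|p_1\|\,\|p_2\|$. The latter follows by compactness of the unit spheres, since a product of nonzero polynomials is nonzero.

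**(F5) Newton interpolation.** Let $t_1,\dots,t_k$, with $k\le m$, lie in a compact interval $I$; repetitions are allowed. Let $\Phi$ be a $C^{m-1}$ function from $I$ to a Hilbert space. There is a polynomial of degree less than $k$ that agrees with $\Phi$ at these points and whose coefficients have norm at most $C_I\max_{r<m}\sup_I\|\Phi^{(r)}\|$. Indeed, the Hermite–Genocchi formula bounds each divided difference of order $r$ by $\sup_I\|\Phi^{(r)}\|/r!$.
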